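# A Note on Sensitivity to Rationing and Discrete Convexity on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farooq and Shioura proved that a function on the integer lattice with bounded effective domain is M$^\natural$-convex exactly when, at every price vector, its minimizers respond to upper bounds in a substitutable way. Substitutability restricts the direction of the response. We ask what follows if only its size is restricted. For functions with bounded effective domain, and with each condition imposed at all prices, we obtain three answers. The minimizers are nonexpansive from $\ell_1$ to $\ell_\infty$ if and only if the function is integrally convex. They are nonexpansive in $\ell_\infty$ if and only if it is directed discrete midpoint convex. The rejected quantities are nonexpansive in $\ell_1$ if and only if the minimizers over every integer interval form a jump system; on a constant-parity domain this is jump M-convexity.

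**Keywords:** substitutability, sensitivity analysis, integral convexity, discrete midpoint convexity, jump system

## 1 Introduction

In two-sided markets with multiple units, such as that of Alkan–Gale [1], an agent is offered a vector $z$ of quantities, keeps a vector $x\le z$, and rejects $z-x$. Suppose that the agent has a cost function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ and faces prices $p\in\mathbf R^V$. The agent then chooses from $X^*(f[p],z)$, where
$$f[p](x)=f(x)+\langle p,x\rangle,\qquad X^*(f,z)=\arg\min\{f(x)\mid x\le z\}.$$
We call $z$ *feasible* if $f(x)<+\infty$ for some $x\le z$. Substitutability compares choices $x_1,x_2$ from offers $z_1\ge z_2$ through the inequality
$$z_2\wedge x_1\le x_2. \tag{1.1}$$
Farooq–Shioura [6] showed that, for bounded effective domains, this property at all prices is equivalent to M$^\natural$-convexity of $f$. The case of set functions is due to Farooq–Tamura [7], and a related theory for divisible goods is developed in [9].

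Inequality (1.1) says in which direction the choice moves when the offer changes. It is equally natural to require that the choice, or the rejected vector, does not move far. Which functions have such a property at all prices? For feasible $z_1,z_2$ and $x_i\in X^*(f[p],z_i)$, we consider the following inequalities:

(N$_{1,\infty}$) $\ \|x_1-x_2\|_\infty\le\|z_1-z_2\|_1$,

(N$_q$) $\ \|x_1-x_2\|_q\le\|z_1-z_2\|_q$, where $1\le q\le\infty$,

(L$_k$) $\ \|x_1-x_2\|_1\le k\|z_1-z_2\|_1$, where $k$ is a positive integer,

(R) $\ \|(z_1-x_1)-(z_2-x_2)\|_1\le\|z_1-z_2\|_1$.

We also consider the part of (1.1) that concerns the rationed good itself. It applies only to pairs with $z_2=z_1-\chi_u$, where $\chi_u$ is the unit vector of $u\in V$:

(OWN) $\ \min\{z_2(u),x_1(u)\}\le x_2(u)$.

We say that $f$ satisfies one of these conditions *strongly* if, for all $p$ and all feasible $z_1,z_2$ to which it applies, every $x_1$ has a partner $x_2$ satisfying the inequality and every $x_2$ has such a partner $x_1$. We say that $f$ satisfies it *weakly* if the inequality holds for all $p,z_1,z_2$ at which both minimizers are unique. Versions with a single order of quantifiers, as in (SC$^1_{\rm G}$) and (SC$^2_{\rm G}$) of [6], lie between these two.

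In Theorems 1.1–1.3, each condition may be read either strongly or weakly. The function classes are defined in Section 2.

**Theorem 1.1.** *Let $\operatorname{dom}f$ be nonempty and bounded. Then*
$$f\text{ is integrally convex}\iff(\mathrm{OWN})\iff(\mathrm N_{1,\infty}).$$

**Theorem 1.2.** *Let $\operatorname{dom}f$ be nonempty and bounded.*

(i) *$f$ is directed discrete midpoint convex if and only if it satisfies* (N$_\infty$).

(ii) *For $1\le q<\infty$, $f$ is separable convex if and only if it satisfies* (N$_q$).

The third theorem involves the following property.

(BJ) For every $p\in\mathbf R^V$ and every integer interval $Q$ meeting $\operatorname{dom}f$, the minimizers of $f[p]$ over $Q$ form a jump system.

**Theorem 1.3.** *Let $\operatorname{dom}f$ be nonempty and bounded. Then*
$$(\mathrm{BJ})\iff(\mathrm R)\iff(\mathrm L_2).$$
*If $\operatorname{dom}f$ has constant parity, these conditions hold if and only if $f$ is jump M-convex.*

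Thus one coordinate of (1.1) is exactly integral convexity, and two further classes, introduced for unrelated reasons, are determined by their response to rationing. The main content lies in the implications from sensitivity to convexity, where there are two obstacles.

First, the proof in [6] reduces the problem to the sets $\arg\min f[p]$. This reduction fails for directed discrete midpoint convexity and for jump M-convexity (Examples 4.1 and 4.2). Second, our hypotheses mention only upper bounds, whereas the conclusions are invariant under reversing coordinates. On $\{0,1\}^V$ a lower bound can be imitated by a price, but on larger domains it generally cannot. Theorem 1.3 implies that (L$_2$) nevertheless survives the addition of lower bounds. This is sharp: it is false for the weak form of (L$_k$) for every $k\ge3$ (Proposition 4.3).

To our knowledge these characterizations are new. The closest earlier work is as follows.

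Known characterizations of integral convexity are surveyed in [17], and those of directed discrete midpoint convexity are in [18]. The consecutive integer property of Milgrom–Strulovici [13] and the unit consistency of Jagadeesan–Teytelboym [12] are price-based conditions similar in spirit to (OWN). Harks–Klimm–Peis [10] obtain $\ell_1$ sensitivity bounds for separable convex minimization over polymatroids. Theorem 1.2 (i) has a continuous relative in the work of Cipriani–Grillo [5] on convex functionals with $L^\infty$-contractive gradient flows.

On $\{0,1\}^V$, property (BJ) describes the valuated $\Delta$-matroids of Cheung–Chin–Liu–Vinzant [4], and an extension of that notion to jump systems is used in [19]. We claim no novelty for the class (BJ) itself, only for its description by upper bounds.

## 2 Preliminaries on Discrete Convexity

The set $V$ is finite and nonempty. Functions on $\mathbf Z^V$ take values in $\mathbf R\cup\{+\infty\}$, and their effective domains $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ are assumed nonempty and bounded. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. An *integer interval* is a set $[a,b]_{\mathbf Z}=\{x\in\mathbf Z^V\mid a\le x\le b\}$. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. We put $f_Q=f+\delta_Q$ for an integer interval $Q$ meeting $\operatorname{dom}f$, and $f_z=f+\delta_{\{x\mid x\le z\}}$ for feasible $z$. A function is *separable convex* if it is a sum of univariate convex functions of the individual coordinates.

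For $\xi\in\mathbf R^V$, let $N(\xi)=\{a\in\mathbf Z^V\mid\|a-\xi\|_\infty<1\}$ and
$$\tilde f(\xi)=\min\Big\{\sum_{a\in N(\xi)}\lambda_af(a)\ \Big|\ \lambda\ge0,\ \sum_a\lambda_a=1,\ \sum_a\lambda_aa=\xi\Big\},$$
with $0\cdot(+\infty)=0$. The function $f$ is *integrally convex* [8] if $\tilde f$ is convex. A set $S$ is integrally convex if $\delta_S$ is, that is, if every $\xi\in\operatorname{conv}S$ lies in $\operatorname{conv}(S\cap N(\xi))$. By the definition, integral convexity passes from $f$ to $f[p]$, $f_Q$, $f_z$ and $\operatorname{dom}f$.

**Theorem 2.1** ([14, Theorem 3.29]). *A function $f$ with nonempty bounded effective domain is integrally convex if and only if $\arg\min f[p]$ is an integrally convex set for every $p\in\mathbf R^V$.*

Let $\mu(x,y)$ be obtained from $(x+y)/2$ by rounding each nonintegral coordinate toward $x$. The function $f$ is *directed discrete midpoint convex*, or *DDM-convex* [18], if
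$$f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\qquad(x,y\in\mathbf Z^V).$$
For $x\ne y$, let $J(x,y)=\{w\in V\mid |y(w)-x(w)|=\|y-x\|_\infty\}$. Let $d(x,y)\in\{0,\pm1\}^V$ have the sign of $y-x$ on $J(x,y)$ and vanish elsewhere.

**Theorem 2.2** (Tamura–Tsurumi [18]). *A function $f$ is DDM-convex if and only if, for all $x,y\in\operatorname{dom}f$ with $\|x-y\|_\infty\ge2$,*
$$f(x)+f(y)\ge f(x+d)+f(y-d),\qquad d=d(x,y). \tag{2.1}$$

Necessity is a special case of the parallelogram inequality [18, Theorem 4.6]. For sufficiency, replace $(x,y)$ by $(x+d,y-d)$ until the $\ell_\infty$-distance is at most one. The final pair is $(\mu(x,y),\mu(y,x))$.

An *$(x,y)$-increment* is a vector $s=\pm\chi_u$ with $x+s\in[x\wedge y,x\vee y]_{\mathbf Z}$. A nonempty set $S$ is a *jump system* [3] if, for all $x,y\in S$ and every $(x,y)$-increment $s$, either $x+s\in S$ or $x+s+t\in S$ for some $(x+s,y)$-increment $t$. A set has *constant parity* if the coordinate sums of its members are congruent modulo two. The function $f$ is *jump M-convex* [15, 16] if, for all $x,y\in\operatorname{dom}f$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
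$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t). \tag{2.2}$$

**Theorem 2.3** ([15, Theorem 2.3]; see also [16, Lemma 3.6]). *Suppose that $\operatorname{dom}f$ is a constant-parity jump system. Then $f$ is jump M-convex if and only if, for all $x,y\in\operatorname{dom}f$ with $\|x-y\|_1=4$, inequality* (2.2) *holds for some $(x,y)$-increment $s$ and some $(x+s,y)$-increment $t$.*

## 3 Proofs

We begin with two observations. Any two feasible vectors $z_1,z_2$ are joined, through $z_1\vee z_2$, by $\|z_1-z_2\|_1$ unit steps between feasible vectors. To prove (N$_{1,\infty}$) or (R) in the strong sense, it therefore suffices to treat the case $z_2=z_1-\chi_u$.

Next, call a pair $\{x,y\}$ of distinct points a *link* of a function $g$ if, for some $p$, the set $\arg\min g[p]$ lies on a line and has $x,y$ as consecutive points. The directions of links form the demand type in the sense of Baldwin–Klemperer [2]. We need their lengths as well, and we need them for all the functions $f_z$.

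**Lemma 3.1.** *Let $\{x,y\}$ be a link of $f_z$ with $x(u)>y(u)$. Then there is $p'$ such that*
$$X^*(f[p'],x\vee y)=\{x\},\qquad X^*(f[p'],(x\vee y)-\chi_u)=\{y\}.$$

*Proof.* Let $L=\arg\min f_z[p]$ be as in the definition of a link. The points of $L$ have distinct $u$-coordinates. Under either of the two bounds, the minimizers of $f[p]$ are the points of $L$ obeying that bound. Among these, the largest $u$-coordinate belongs to $x$ for the first bound and to $y$ for the second. Take $p'=p-\varepsilon\chi_u$ with small $\varepsilon>0$. □

### 3.1 Proof of "$f$ is integrally convex $\iff$ (OWN) $\iff$ (N$_{1,\infty}$)"

Theorem 1.1 follows from Lemmas 3.3 and 3.4 below.

**Lemma 3.2.** *Let $g$ be integrally convex, let $u\in V$, and put $\varphi(t)=\min\{g(x)\mid x(u)=t\}$ for $t\in\mathbf Z$.*

(i) *$\varphi$ extends to a convex function $\mathbf R\to\mathbf R\cup\{+\infty\}$.*

(ii) *Suppose that $|t-t'|=1$ and that $\varphi(t),\varphi(t')$ are finite. If $x$ attains $\varphi(t)$, then some $x'$ with $\|x-x'\|_\infty=1$ attains $\varphi(t')$.*

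*Proof.* (i) If $\xi(u)=t\in\mathbf Z$, then all points of $N(\xi)$ have $u$-coordinate $t$. Hence the convex function $t\mapsto\inf\{\tilde g(\xi)\mid\xi(u)=t\}$ extends $\varphi$.

(ii) Let $y$ attain $\varphi(t')$, and put $\xi=(1-\varepsilon)x+\varepsilon y$ with $0<\varepsilon<1/\|x-y\|_\infty$. Then $\tilde g(\xi)\le(1-\varepsilon)\varphi(t)+\varepsilon\varphi(t')$. A convex combination attaining $\tilde g(\xi)$ puts weight $1-\varepsilon$ on points with $u$-coordinate $t$, and weight $\varepsilon$ on points with $u$-coordinate $t'$. So the points it uses attain $\varphi(t)$ and $\varphi(t')$, respectively. They lie in $N(\xi)$, and hence within $\ell_\infty$-distance one of $x$. □

**Lemma 3.3.** *An integrally convex function $f$ satisfies* (OWN) *and* (N$_{1,\infty}$) *strongly.*

*Proof.* Let $z_2=z_1-\chi_u$ be feasible, and put $X_i=X^*(f[p],z_i)$ and $t=z_1(u)$. We apply Lemma 3.2 to $g=f_{z_1}[p]$. A point of $X_1\cap X_2$ can be its own partner.

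If $x_1\in X_1\setminus X_2$, then $x_1(u)=t$ and $\varphi$ is minimized at $t$. By convexity, $t-1$ minimizes $\varphi$ over the integers below $t$. Lemma 3.2 (ii) gives $x_2\in X_2$ with $x_2(u)=t-1$ and $\|x_1-x_2\|_\infty=1$.

If $x_2\in X_2\setminus X_1$, then $t$ is the unique minimizer of $\varphi$. Convexity forces $x_2(u)=t-1$, and Lemma 3.2 (ii) gives $x_1\in X_1$ with $\|x_1-x_2\|_\infty=1$. In each case both inequalities hold. □

**Lemma 3.4.** *If $f$ satisfies* (OWN) *or* (N$_{1,\infty}$) *weakly, then $f$ is integrally convex.*

*Proof.* By Lemma 3.1, either hypothesis gives $\|x-y\|_\infty=1$ for every link $\{x,y\}$ of every $f_z$. Fix $p$, and put $S=\arg\min f[p]$, $P=\operatorname{conv}S$ and $S_z=\{x\in S\mid x\le z\}$. We claim that
$$P\cap\{\xi\mid\xi\le z\}=\operatorname{conv}S_z\qquad(z\in\mathbf Z^V). \tag{3.1}$$

This holds for large $z$, so it suffices to pass from $z$ to $z-\chi_u$. We may assume $S_z\neq\emptyset$, in which case $S_z=\arg\min f_z[p]$. A vertex of $\operatorname{conv}S_z\cap\{\xi\mid\xi(u)\le z(u)-1\}$ is either a vertex of $\operatorname{conv}S_z$, or the unique point at which an edge $E$ of $\operatorname{conv}S_z$ meets the hyperplane $\xi(u)=z(u)-1$. The set $S_z\cap E$ equals $\arg\min f_z[p']$ for a suitable $p'$ near $p$, so its consecutive points form links. Their $u$-coordinates therefore skip no integer, and the point in question belongs to $S$. This proves (3.1).

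Now let $\xi\in P$. Let $a$ be a vertex of the intersection of $P$ with the box $\operatorname{conv}N(\xi)$, and let $K$ be the set of coordinates in which $a$ attains a bound of this box. Then $a$ is integral on $K$ and is a vertex of
$$P\cap\{\eta\mid\eta(w)=a(w)\ (w\in K)\}.$$
This polytope is a face of $P\cap\{\eta\mid\eta\le z\}$, where $z$ equals $a$ on $K$ and is large elsewhere. By (3.1) we have $a\in S$, and so $a\in S\cap N(\xi)$. Hence $\xi\in\operatorname{conv}(S\cap N(\xi))$. Thus $S$ is integrally convex, and Theorem 2.1 applies. □

### 3.2 Proof of "$f$ is DDM-convex $\iff$ (N$_\infty$)"

This subsection proves Theorem 1.2 (i). Lemma 3.5 gives one direction. For the other, we transfer (N$_\infty$) to equality constraints (Lemma 3.6) and then establish (2.1) by induction (Lemma 3.7).

**Lemma 3.5.** *A DDM-convex function $f$ satisfies* (N$_\infty$) *strongly.*

*Proof.* We may assume $k=\|z_1-z_2\|_\infty\ge1$. Given $x\in X^*(f[p],z_1)$, choose $y\in X^*(f[p],z_2)$ nearest to $x$ in $\ell_1$. Suppose that $\|x-y\|_\infty>k$, and let $d=d(x,y)$. If $d(w)=1$, then $x(w)+1\le y(w)-k\le z_1(w)$. Thus $x+d\le z_1$, and likewise $y-d\le z_2$. Since $f[p](x+d)\ge f[p](x)$, inequality (2.1) gives $y-d\in X^*(f[p],z_2)$. This contradicts the choice of $y$. The roles of $z_1$ and $z_2$ are symmetric. □

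For the rest of this subsection, suppose that $f$ satisfies (N$_\infty$) weakly. Then it satisfies (N$_{1,\infty}$) weakly, so it is integrally convex by Lemma 3.4.

**Lemma 3.6.** *Let $x,y\in\operatorname{dom}f$ with $m=\|x-y\|_\infty\ge2$, and let $J=J(x,y)$. Let $A$ and $B$ be the sets of points of $\operatorname{dom}f$ that agree outside $J$ with $x$ and with $y$, respectively. For every $p$, there are minimizers $a$ of $f[p]$ over $A$ and $b$ of $f[p]$ over $B$ with $\|a-b\|_\infty\le m-1$.*

*Proof.* Let $z_1=x$ and $z_2=y$ outside $J$, and give both vectors the same large value on $J$. Then $\|z_1-z_2\|_\infty\le m-1$. Subtract a large constant from $p(w)$ for every $w\notin J$. The minimizers under $z_1$ and $z_2$ are then the minimizers of the original $f[p]$ over $A$ and $B$. A small generic perturbation of the prices selects a single point from each set, and (N$_\infty$) applies to these points. □

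**Lemma 3.7.** *The function $f$ satisfies* (2.1), *and hence is DDM-convex.*

*Proof.* We use induction on $|J(x,y)|$, for all distances $m\ge2$ at once. Keep the notation of Lemma 3.6, and put $d=d(x,y)$. For $I\subseteq J$, let $d_I$ agree with $d$ on $I$ and vanish elsewhere.

(Case 1: $x+d_I$ or $y-d_I$ lies in $\operatorname{dom}f$ for some $\emptyset\ne I\subsetneq J$.) By symmetry, assume $x+d_I\in\operatorname{dom}f$. Since $J(x+d_I,y)=J\setminus I$, the induction hypothesis gives
$$f(x+d_I)+f(y)\ge f(x+d)+f(y-d_{J\setminus I}).$$
In particular $y-d_{J\setminus I}\in\operatorname{dom}f$. Since $J(x,y-d_{J\setminus I})=I$, it also gives
$$f(x)+f(y-d_{J\setminus I})\ge f(x+d_I)+f(y-d).$$
Adding the two inequalities and cancelling finite terms yields (2.1).

(Case 2: there is no such $I$.) This case includes $|J|=1$. We show that $A$ and $B$ lie on parallel lines. Both sets are integrally convex.

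Fix $j\in J$. Apply Lemma 3.6 with $p=-Md(j)\chi_j$ and $M$ large. Then $d(j)b(j)\ge d(j)y(j)$, and hence
$$d(j)a(j)\ge d(j)y(j)-(m-1)=d(j)x(j)+1.$$
By Lemma 3.2 for $\delta_A$, there is $x'\in A$ with $x'(j)=x(j)+d(j)$ and $\|x'-x\|_\infty=1$. Write $x'=x+d_I-d_K$ with disjoint $I,K\subseteq J$ and $j\in I$. If $K\ne\emptyset$, then $\|x'-y\|_\infty=m+1$ and $J(x',y)=K\subsetneq J$, so the induction hypothesis gives $x'+d_K\in\operatorname{dom}f$. Whether or not $K$ is empty, we obtain $x+d_I\in\operatorname{dom}f$. The assumption of Case 2 forces $I=J$. Therefore
$$A\cap N(x+d/2)=\{x,x+d\}.$$

Let $c\in A$. For small $\varepsilon>0$, the point $\xi=(1-\varepsilon)(x+d/2)+\varepsilon c$ lies in $\operatorname{conv}A$ and has $N(\xi)=N(x+d/2)$. Integral convexity puts $\xi$ on the segment from $x$ to $x+d$. Hence $A\subseteq x+\mathbf Zd$. Exchanging $x$ and $y$ gives $y-d\in B\subseteq y+\mathbf Zd$.

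By Lemma 3.2 (i), applied to the restrictions of $f$ to $A$ and $B$, the functions $t\mapsto f(x+td)$ and $t\mapsto f(y+td)$ are convex on $\mathbf Z$. If (2.1) fails, we can choose $p$ with
$$f(x+d)-f(x)>-\langle p,d\rangle>f(y)-f(y-d).$$
Then every minimizer of $f[p]$ over $A$ has the form $x+td$ with $t\le0$, and every minimizer over $B$ has the form $y+td$ with $t\ge0$. Any two such points are at $\ell_\infty$-distance at least $m$, contrary to Lemma 3.6. □

### 3.3 Proof of "(BJ) $\iff$ (R) $\iff$ (L$_2$)"

We now prove Theorem 1.3. Call a function $g$ *$k$-short* if $\|x-y\|_1\le k$ for every link $\{x,y\}$ of every $g_z$. The main step is that lower bounds preserve this property when $k\le2$ (Lemma 3.8). This yields a fractional exchange inequality (Lemma 3.9), from which the theorem follows (Lemmas 3.10 and 3.11).

**Lemma 3.8.** *Let $k\in\{1,2\}$. If $g$ is $k$-short, then so is $g_Q$ for every integer interval $Q$ meeting $\operatorname{dom}g$.*

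*Proof.* Upper bounds clearly preserve the property, and lower bounds can be raised one unit at a time. After a translation, we may thus suppose that $a(w)\ge0$ for all $a\in\operatorname{dom}g$, and consider the restriction $g'$ of $g$ to $\{a\mid a(w)\ge1\}$. We call $a(w)$ the *level* of $a$.

Let $\{x,y\}$ be a link of $g'_z$ with $x(w)\ge y(w)$. It remains a link when $z$ is lowered to $x\vee y$, so assume $z=x\vee y$. Let $L=\arg\min g'_z[p]$ be as in the definition of a link.

If $x(w)=y(w)$, then $L$ lies on the top level $z(w)$. So $L=\arg\min g_z[p-M\chi_w]$ for large $M$. Thus $\{x,y\}$ is a link of $g_z$, and we are done.

Suppose that $x(w)>y(w)$. Perturb $p$ by a small generic vector orthogonal to $x-y$. This leaves $L$ unchanged, and it ensures that two points of $\operatorname{dom}g$ have the same $g[p]$-value only if their difference is parallel to $x-y$. In particular, $g_z[p]$ has a unique minimizer on each level meeting $\operatorname{dom}g_z$.

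If $x$ minimizes $g_z[p]$, then $\arg\min g_z[p]$ lies on a line. The points $x,y$ are consecutive in it, because a minimizer between them would belong to $L$. Again $\{x,y\}$ is a link of $g_z$.

Otherwise the minimizer $b$ on level $0$ satisfies $g[p](b)<g[p](x)$. Put
$$\theta=\frac{g[p](x)-g[p](b)}{x(w)}>0.$$
Since $x$ minimizes $g'_z[p]$ and lies on the top level, we have $\arg\min g_z[p-\theta\chi_w]=\{b,x\}$. Hence
$$2\le x(w)\le\|x-b\|_1\le k.$$
It follows that $k=2$, $x=b+2\chi_w$ and $y(w)=1$. The function $g_{z-\chi_w}[p]$ has only the levels $0$ and $1$, with unique minimizers $b$ and $y$. Adjusting $p(w)$ makes these two points tie, so $\{b,y\}$ is a link of $g_{z-\chi_w}$. Finally, $b$ is the reflection of $x$ in level $1$, which contains $y$. Therefore $\|x-y\|_1=\|b-y\|_1\le2$. □

The next lemma resembles the half-integral exchange axiom of Iwamasa [11] for integral bisubmodular polyhedra.

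**Lemma 3.9.** *Let $f$ be $k$-short with $k\in\{1,2\}$, and let $x,y\in\operatorname{dom}f$ be distinct. Write $y-x=s_1+\dots+s_m$ with $m=\|x-y\|_1$ and signed unit vectors $s_i$, and put $s_I=\sum_{i\in I}s_i$. There are numbers $\lambda_I\ge0$, indexed by the sets $I\subseteq\{1,\dots,m\}$ with $1\le|I|\le k$ and positive only if $x+s_I\in\operatorname{dom}f$, such that*
$$\sum_{I\ni i}\lambda_I=1\quad(i=1,\dots,m), \tag{3.2}$$
$$\sum_I\lambda_I\{g(x+s_I)-g(x)\}\le g(y)-g(x)\quad\text{for every }g=f[p]. \tag{3.3}$$

*Proof.* Let $Q=[x\wedge y,x\vee y]_{\mathbf Z}$, and consider the polyhedron
$$P=\operatorname{conv}\{(a,\alpha)\mid a\in\operatorname{dom}f_Q,\ \alpha\ge f(a)\}.$$
Since $x$ is a corner of $Q$, the point $(x,f(x))$ is a vertex of $P$. The tangent cone there is generated by the vertical ray and the bounded edges at this vertex. Each bounded edge is exposed by a functional of the form $(p,1)$. It therefore has direction $(e,f(x+e)-f(x))$ for some link $\{x,x+e\}$ of $f_Q$, and $\|e\|_1\le k$ by Lemma 3.8. As $(y,f(y))\in P$, there are $\nu_e\ge0$ with
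$$\sum_e\nu_ee=y-x,\qquad\sum_e\nu_e\{f(x+e)-f(x)\}\le f(y)-f(x).$$

Each such $e$ equals $s_I$ for some $I$, because $x+e\in Q$. Define $\lambda$ by dividing $\nu_e$ equally among the sets $I$ with $s_I=e$. Then $\sum_I\lambda_Is_I=y-x$, and (3.3) holds for $f$, hence for every $f[p]$. By symmetry, $c_i=\sum_{I\ni i}\lambda_I$ depends only on the vector $s_i$. The distinct vectors among the $s_i$ are linearly independent, and $\sum_ic_is_i=\sum_is_i$. Thus every $c_i$ equals one. □

**Lemma 3.10.** *Each of* (BJ), *weak or strong* (R), *and weak or strong* (L$_2$) *is equivalent to $f$ being $2$-short.*

*Proof.* Inequality (R) implies (L$_2$) by the triangle inequality, and weak (L$_2$) implies that $f$ is $2$-short by Lemma 3.1.

Let $f$ be $2$-short. To prove strong (R), let $z_2=z_1-\chi_u$ be feasible, and put $g=f[p]$ and $X_i=X^*(g,z_i)$. Let $\Delta\ge0$ be the difference of the two minimum values. A point of $X_1\cap X_2$ can be its own partner.

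Let $x\in X_1\setminus X_2$, so that $x(u)=z_1(u)$. Take $y\in X_2$, and apply Lemma 3.9 to $(x,y)$ with $s_1=-\chi_u$. Every $x+s_I$ is at most $z_1$, so $g(x+s_I)-g(x)\ge0$. If $1\in I$, then $x+s_I\le z_2$, so this difference is at least $\Delta$. The right-hand side of (3.3) is $\Delta$. By (3.2), some $I\ni1$ has $\lambda_I>0$, and for it the difference must equal $\Delta$. Thus $x_2=x+s_I\in X_2$. The two rejected vectors differ by $s_{I\setminus\{1\}}$, which has norm at most one.

Let $y\in X_2\setminus X_1$. Take $x\in X_1$. Since $\Delta>0$, we have $x(u)=z_1(u)$. Apply Lemma 3.9 to $(y,x)$ with $s_1=\chi_u$. If $1\notin I$, then $y+s_I\le z_2$, so $g(y+s_I)-g(y)\ge0$. If $1\in I$, this difference is at least $-\Delta$. The right-hand side of (3.3) is now $-\Delta$. As before, $x_1=y+s_I\in X_1$ for some $I\ni1$, and (R) holds.

Next we derive (BJ) for a $2$-short function. If $x,y$ minimize $g=f[p]$ over $Q$, then all differences on the left of (3.3) are nonnegative, and the right-hand side is zero. So $x+s_I$ is a minimizer whenever $\lambda_I>0$. By (3.2), this is the jump system axiom.

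Conversely, assume (BJ), and let $\{x,y\}$ be a link of $f_z$ with price vector $p$. The minimizers of $f[p]$ over $[x\wedge y,x\vee y]_{\mathbf Z}$ are exactly $x$ and $y$. A jump system with two points has $\ell_1$-diameter at most two, so $f$ is $2$-short. □

**Lemma 3.11.** *Suppose that $\operatorname{dom}f$ has constant parity. Then $f$ satisfies* (BJ) *if and only if it is jump M-convex.*

*Proof.* If $f$ is jump M-convex and $x,y$ minimize $f[p]$ over $Q$, then both points on the right of (2.2) are minimizers too. This gives (BJ).

Assume (BJ), so that Lemma 3.9 applies with $k=2$. By (3.2), $\operatorname{dom}f$ is a jump system. Let $x,y\in\operatorname{dom}f$ with $\|x-y\|_1=4$. By parity, $\lambda_I=0$ for singletons $I$. Equations (3.2) then give
$$\lambda_{12}=\lambda_{34},\quad\lambda_{13}=\lambda_{24},\quad\lambda_{14}=\lambda_{23},\quad\lambda_{12}+\lambda_{13}+\lambda_{14}=1$$
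(compare [16, Remark 3.1]). Hence (3.3) becomes
$$\sum_{j=2}^4\lambda_{1j}\{f(x+s_1+s_j)+f(y-s_1-s_j)\}\le f(x)+f(y).$$
So (2.2) holds with $s=s_1$ and $t=s_j$ for some $j$, and Theorem 2.3 applies. □

### 3.4 Proof of "$f$ is separable convex $\iff$ (N$_q$)" for $q<\infty$

It remains to prove Theorem 1.2 (ii). Suppose that $f$ satisfies (N$_q$) weakly. An integer vector of $\ell_q$-norm at most one has $\ell_1$-norm at most one, so $f$ is $1$-short by Lemma 3.1. By Lemma 3.9, all distinct $x,y\in\operatorname{dom}f$ satisfy
$$\sum_{i=1}^m\{f(x+s_i)-f(x)\}\le f(y)-f(x). \tag{3.4}$$
In particular, every unit step from $x$ toward $y$ stays in $\operatorname{dom}f$. Thus $[x\wedge y,x\vee y]_{\mathbf Z}\subseteq\operatorname{dom}f$, and $\operatorname{dom}f$ is an integer interval. Applying (3.4) to both diagonals of a unit square shows that all mixed second differences vanish. Applying it with $y=x+2\chi_u$ shows convexity in each coordinate. Hence $f$ is separable convex.

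Conversely, let $f$ be separable convex, and write $\arg\min f[p]=[a,b]_{\mathbf Z}$. Then $X^*(f[p],z)=[a\wedge z,b\wedge z]_{\mathbf Z}$ for feasible $z$. Projecting a point of the interval for $z_1$ onto the interval for $z_2$ moves each coordinate $w$ by at most $|z_1(w)-z_2(w)|$. This gives (N$_q$) strongly. □

## 4 Concluding Remarks

We first show that the sets $\arg\min f[p]$ can all belong to the relevant class of sets while $f$ fails to be DDM-convex or jump M-convex.

**Example 4.1.** Let $f$ take the values $1,0,0,1$ at
$$(0,0,0),\quad(1,1,0),\quad(1,0,1),\quad(2,1,1),$$
and $+\infty$ elsewhere. This domain is essentially that of [18, Example 3.2]. The first and last points have the same sum as the middle two, so they never both minimize $f[p]$. Every $\arg\min f[p]$ therefore has $\ell_\infty$-diameter at most one, and its indicator function is DDM-convex. But $f$ is not DDM-convex, since $\mu((0,0,0),(2,1,1))=(1,0,0)\notin\operatorname{dom}f$.

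**Example 4.2.** Let $\operatorname{dom}f$ consist of the points of $[(0,0),(4,2)]_{\mathbf Z}$ with even coordinate sum. Put $f(1,1)=1$, $f(3,1)=2$, and $f=0$ on $\{0,2,4\}\times\{0,2\}$. The first two points never minimize $f[p]$. So every $\arg\min f[p]$ is a face of the grid $\{0,2,4\}\times\{0,2\}$, and is a constant-parity jump system. But (2.2) fails for $x=(1,1)$, $y=(4,2)$ and $s=(0,1)$.

Finally, the constant two in Theorem 1.3 is the largest for which sensitivity to upper bounds is unaffected by lower bounds.

**Proposition 4.3.** *For every integer $k\ge3$, there are a function $f$ on $\mathbf Z^4$ with bounded effective domain and an integer interval $Q$ such that $f$ satisfies* (L$_k$) *weakly and $f_Q$ does not.*

*Proof.* Write $[\,\cdot\,]$ for the truth value of a statement. For $0\le i,j\le2$ and $0\le s,t\le k-2$, put
$$f(i,s,j,t)=2[i=1]+2[j=1]-[i=j=1]-s[i=2]-t[j=2],$$
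and let $f=+\infty$ elsewhere.

Unique minimizers persist under small changes of $p$. To verify weak (L$_k$), we may therefore assume that $f[p]$ is injective on $\operatorname{dom}f$, and then that a single bound changes by one unit. By symmetry, let it be the bound on $i$ or on $s$.

Suppose that the bound on $j$ is at least two. Then $j=1$ is never optimal, since its value exceeds the average of the values at $j=0$ and $j=2$. For $j\in\{0,2\}$, the function is the sum of a function of $(i,s)$ and a function of $(j,t)$. So $(j,t)$ does not change, and the minimizer moves by at most $2+(k-2)=k$.

Suppose that the bound on $j$ is at most one. Then $t$ does not change, and the optimal $j$ depends only on whether $i=1$. If $j$ changes, both $i$ and $j$ change by exactly one. In either case $(i,j)$ moves by at most two, so the minimizer again moves by at most $k$.

Now let $Q$ impose $i,j\ge1$, and take $p=(\theta,\frac12,\theta,\frac12)$ with $\theta=\frac k2+\frac13$. After minimization over $s$ and $t$, the values at $(i,j)=(1,1),(1,2),(2,1),(2,2)$ are, up to a common constant,
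$$-1,\quad-\tfrac23,\quad-\tfrac23,\quad-\tfrac43.$$
Lowering the bound on $i$ from two to one thus moves the unique minimizer from $(2,k-2,2,k-2)$ to $(1,0,1,0)$. The distance is $2k-2>k$. □

## References

[1] A. Alkan and D. Gale, Stable schedule matching under revealed preference, *J. Econom. Theory* 112 (2003) 289–306.

[2] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* 87 (2019) 867–932.

[3] A. Bouchet and W.H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM J. Discrete Math.* 8 (1995) 17–32.

[4] N. Cheung, T. Chin, G. Liu, and C. Vinzant, Valuated delta matroids and principal minors of Hermitian matrices, arXiv:2507.16275.

[5] F. Cipriani and G. Grillo, Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces, *J. Reine Angew. Math.* 562 (2003) 201–235.

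[6] R. Farooq and A. Shioura, A note on the equivalence between substitutability and M$^\natural$-convexity, RIMS Preprint No. 1457, Kyoto University (2004).

[7] R. Farooq and A. Tamura, A new characterization of M$^\natural$-convex set functions by substitutability, *J. Oper. Res. Soc. Japan* 47 (2004) 18–24.

[8] P. Favati and F. Tardella, Convexity in nonlinear integer programming, *Ricerca Operativa* 53 (1990) 3–44.

[9] A. Galichon, Y.-W. Hsieh, and M. Sylvestre, Monotone comparative statics under dual submodularity, with an application to aggregate deferred acceptance, arXiv:2304.12171.

[10] T. Harks, M. Klimm, and B. Peis, Sensitivity analysis for convex separable optimization over integral polymatroids, arXiv:1611.05372.

[11] Y. Iwamasa, Characterizations of the set of integer points in an integral bisubmodular polyhedron, *Discrete Math.* 347 (2024).

[12] R. Jagadeesan and A. Teytelboym, The economics of equilibrium with indivisible goods, *Rev. Econom. Stud.*, accepted 2025.

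[13] P. Milgrom and B. Strulovici, Substitute goods, auctions, and equilibrium, *J. Econom. Theory* 144 (2009) 212–247.

[14] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] K. Murota, M-convex functions on jump systems: a general framework for minsquare graph factor problem, *SIAM J. Discrete Math.* 20 (2006) 213–226.

[16] K. Murota, A note on M-convex functions on jump systems, arXiv:1907.06209.

[17] K. Murota and A. Tamura, Recent progress on integrally convex functions, arXiv:2211.10912.

[18] A. Tamura and K. Tsurumi, Directed discrete midpoint convexity, arXiv:2001.11676.

[19] Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection, preprint, arXiv:2612.45404.
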